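# Hybrid Best Arm Identification with Heterogeneous Bradley–Terry Annotators via Lottery Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid bandit algorithms pool rewards and duels by assuming that one parameter generates both. We study fixed-confidence best arm identification when only the mean is shared. Rewards follow a generalized linear model with parameter $\theta^\star$. Each duel is answered by a fresh, anonymous Bradley–Terry annotator, drawn from an unknown crowd with mean parameter $\theta^\star$ and utility range at most $B$.

Fix a finite arm set whose differences span the feature space, and let the smallest gap $\Delta$ tend to zero. If a fixed fraction of the crowd is symmetric about the origin, ordinary duels give no first-order saving, however cheap they are. Duels between *lotteries*, valued by expected utility, restore the channel. For the same crowds, the optimal coefficient of $\log(1/\delta)$ in the cost is, to a factor $1+o(1)$, that of a linear design in which a duel has noise level
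$$\tfrac{4}{\pi^2}\,\mathrm{AGM}\big(B,\sqrt{B^2+\pi^2}\big)\,\log(1/\Delta),$$
where AGM is the arithmetic–geometric mean. This holds uniformly in the query prices, and the upper bound holds for every crowd. For $K$ unstructured arms, $B\ge1$ and small $\varepsilon,\delta$, we also show that finding an $\varepsilon$-best arm from lottery duels alone takes $\Theta\big(KB^2\varepsilon^{-2}\log^2(B/\varepsilon)\log(1/\delta)\big)$ queries in the worst case.

## 1 Introduction

Evaluation pipelines often combine an expensive absolute measurement with cheap pairwise judgments. Zeng et al. (2026) model this as a generalized linear bandit with reward and dueling queries, and give a cost-aware algorithm for identifying the best arm. Their guarantees require the two channels to have the same parameter. They list partially shared parameters and richer preference signals among the directions left open.

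Exact sharing is fragile, because cheap judgments usually come from many people. Even if those people are right on average, an average of Bradley–Terry probabilities is not the Bradley–Terry probability of the average utility. Ordinary comparisons can then fail to determine which arm has the highest mean utility (Siththaranjan et al., 2024; Gölz et al., 2025). This leads to our question: **how much is a duel worth when the crowd shares only its mean with the reward channel?**

A small change to the query makes the answer positive. Offer the annotator arm $j$, or a lottery that gives arm $i$ with probability $t$ and arm $j$ otherwise. Every annotator's utility difference is multiplied by $t$, so the slope of the crowd's response at $t=0$ determines the mean difference.

Three obstacles stand between this observation and an optimal procedure. First, small values of $t$ reduce bias but also reduce signal. Balancing the two at a single value of $t$ leads to a cost of order $\Delta^{-3}$. Second, the crowd is an infinite-dimensional nuisance parameter, and a sharp lower bound must find the crowd that best conceals a shift of its mean. Third, lotteries over many arms might cancel the nonlinear terms more efficiently than any two-arm scheme. We overcome the first two obstacles with a pair of rational constructions, and show that the third possibility gives no first-order gain.

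**Table 1.** Information supplied by one duel, as a multiple of $(x_i-x_j)(x_i-x_j)^\top$.

| | Annotators | Duels | Information |
|---|---|---|---|
| Model of Zeng et al. (2026) | all have parameter $\theta^\star$ | ordinary | at most $1/4$ |
| Theorem 5.3† | mean parameter $\theta^\star$ | ordinary | $0$ |
| Theorems 4.2 and 5.2† | mean parameter $\theta^\star$ | lottery | $(\gamma_B\log(1/\Delta))^{-2}$ |

† Effective values to first order as $\Delta\to0$, for a fixed arm set and crowds with a fixed symmetric fraction. The constant $\gamma_B$ is defined in (2).

### 1.1 Our Contributions

- We turn one two-arm lottery duel into a bounded score whose bias is at most $\varepsilon$ for every crowd of utility range at most $B$. Its magnitude is at most $(\gamma_B+o(1))\log(1/\varepsilon)$, and $\gamma_B$ grows only linearly in $B$ (Theorem 3.3).
- We give a cost-aware hybrid algorithm that is $\delta$-correct for all such crowds. For small gaps, we bound its expected cost at every confidence level (Theorem 4.2).
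- We prove a matching small-gap lower bound, including the constant, for crowds with a symmetric component. It covers arbitrary adaptive lotteries and all prices (Theorem 5.2). Without lotteries, these instances cost as much, to first order, as if duels were unavailable (Theorem 5.3).
- For unstructured arms and $B\ge1$, we determine the minimax number of lottery duels up to absolute constants, for $\varepsilon$ and $\delta$ below absolute thresholds (Theorem 5.4).

Complete proofs appear in Appendix A.

### 1.2 Related Work

**Best Arm Identification and Hybrid Feedback.** Characteristic times and their associated designs go back to Chernoff (1959). They were developed for bandits by Garivier and Kaufmann (2016), and for linear models by Soare et al. (2014) and Jedra and Proutiere (2020). Jun et al. (2021) treat logistic observations, and Goldberger and Rudi (2026) treat top-$k$ identification from comparisons with a single latent utility vector. Wang et al. (2025) fuse rewards and duels in unstructured bandits. Zeng et al. (2026) and Zou et al. (2026) do so through a common generalized linear parameter. Our algorithm uses the familiar pattern of estimating and then verifying (Karnin, 2016).

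**Heterogeneous Preferences.** Siththaranjan et al. (2024) show that preference learning with hidden context aggregates by Borda count and need not recover mean utility. Gölz et al. (2025) prove an unavoidable welfare loss for mixtures of Bradley–Terry users. In econometrics, Fox et al. (2012) identify the moments of a random-coefficients logit model from derivatives of choice probabilities at the origin. The identification principle we use is therefore known. Our contribution is its optimal statistical cost under adaptive design.

**Approximation and Functional Estimation.** Randomized high-order differences are used by Polyak and Tsybakov (1990). Pairing an approximation scheme with a dual signed measure is standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011). Our differentiation formula is of the type underlying Bernstein inequalities for rational functions (Borwein and Erdélyi, 1996). Its poles follow the equilibrium distribution of Zolotarev's problem (see Beckermann and Townsend, 2017). The passage from one dimension to many is an instance of Radon inversion. We prove the versions that we need.

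## 2 Problem Formulation

**Arms and Rewards.** There are $K\ge2$ distinct arms $x_1,\dots,x_K\in\mathbb R^d$. Let $\mathcal G$ be the set of pairs $i<j$, and write $x_a=x_i-x_j$ for $a=(i,j)\in\mathcal G$. For a known $B>0$, put
$$\Theta=\{\theta\in\mathbb R^d:\ |x_a^\top\theta|\le B\text{ for all }a\in\mathcal G\}.$$
A reward query to arm $i$ costs $c_{\mathrm c}>0$. It returns an observation with density $p(r\mid u)=\exp((ru-b(u))/\zeta)$ relative to a fixed base measure, where $u=x_i^\top\theta^\star$. Write $I_i(\theta)=b''(x_i^\top\theta)/\zeta$.

**Assumption 2.1.** The vectors $x_a$, $a\in\mathcal G$, span $\mathbb R^d$. The function $b$ is finite, with $b''>0$, on an open interval containing $x_i^\top\theta$ for all $i$ and all $\theta\in\Theta$.

This assumption is in force except in Theorem 5.4. It makes $\Theta$ compact and bounds the $I_i$ above and away from zero.

**Crowds and Lottery Duels.** A *crowd* is an unknown probability measure $P$ on $\Theta$, and $\theta^\star$ is its mean. A *lottery duel* costs $c_{\mathrm d}>0$ and presents two distributions over arms. Let $z$ be the difference of their mean feature vectors. A fresh, unobserved annotator $\vartheta\sim P$ answers $Y=1$ with probability $1/(1+e^{-z^\top\vartheta})$, and $Y=-1$ otherwise. Thus
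$$\mathbb E[Y]=g_P(z):=\int\tanh(z^\top\vartheta/2)\,dP(\vartheta).\tag{1}$$
An *ordinary duel* has $z=x_a$. Our algorithm only uses $z=tx_a$ with $0<t<1$.

**Remark 2.2.** A point mass $P$ gives the shared-parameter model. Equation (1) assumes that annotators value lotteries by expected utility. Equivalently, the learner may present interpolations of arms.

**Best Arm Identification Objective.** If $\theta$ has a unique best arm $i^\star(\theta)$, define, for $i\ne i^\star$,
$$y_i=x_{i^\star}-x_i,\qquad \Delta_i=y_i^\top\theta,\qquad \Delta(\theta)=\min_{i\ne i^\star}\Delta_i .$$
Otherwise set $\Delta(\theta)=0$. We abbreviate $\Delta=\Delta(\theta^\star)$.

**Definition 2.3.** A strategy is *$\delta$-correct* if, for every crowd with $\Delta>0$, it stops almost surely and returns $i^\star(\theta^\star)$ with probability at least $1-\delta$. Its total query cost is denoted by $\mathrm{Cost}$.

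**Definition 2.4.** A crowd has *symmetric fraction $\alpha$* if $P\ge\alpha P_0$ for a probability measure $P_0$ that is invariant under $\vartheta\mapsto-\vartheta$.

This holds for some $\alpha>0$ if $P$ has a density bounded below near the origin, or if a positive fraction of annotators answer at random. Only the instance-wise lower bounds use it.

Throughout, $C$ and $c$ denote positive constants depending only on the arms, $B$ and the reward model. A subscript indicates further dependence. They never depend on $P$, $\delta$ or the prices. The total variation mass of a signed measure $\nu$ is $\|\nu\|$.

## 3 Linear Scores from Lottery Duels

The constant in our results is
$$\gamma_B=\frac{2}{q_\circ J_B},\qquad q_\circ=\frac{\pi}{\sqrt{B^2+\pi^2}},\qquad J_B=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-q_\circ^2\sin^2\varphi}}.\tag{2}$$
Gauss's formula $J_B=\pi/\big(2\,\mathrm{AGM}(1,\sqrt{1-q_\circ^2})\big)$ gives $\gamma_B=\frac4{\pi^2}\mathrm{AGM}(B,\sqrt{B^2+\pi^2})$.

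### 3.1 Cancelling the Nonlinearity

For a list $\mathbf q=(q_1,\dots,q_m)$ of positive numbers, define
$$\mathsf S(\mathbf q)=4\sum_j\frac1{q_j},\qquad \mathsf Z(\mathbf q)=\max_{q\in[q_\circ,1]}\prod_j\Big|\frac{q-q_j}{q+q_j}\Big|,\qquad \mathsf R(\mathbf q)=\max_j\prod_{i\ne j}\Big|\frac{q_j+q_i}{q_j-q_i}\Big|.$$
The first two quantities control the magnitude and the bias of our score. The third, used only for distinct $q_j$, controls the lower bound.

**Lemma 3.1.** For every $\mathbf q$ there are $t_1,\dots,t_m\in(0,1)$ and real weights $A_1,\dots,A_m$ such that
$$\sum_l|A_l|\le\mathsf S(\mathbf q),\qquad \Big|\sum_lA_l\tanh(t_lu/2)-u\Big|\le2\mathsf Z(\mathbf q)|u|\quad\text{for all }|u|\le B.$$

**Lemma 3.2.** There is $c_B>0$ such that, for every $m$ and with $L_m=c_Bm$, some $q_\circ<q_1<\dots<q_m\le1-c/m^2$ satisfy
$$|\mathsf S(\mathbf q)-\gamma_BL_m|\le C,\qquad \mathsf Z(\mathbf q)\le e^{-L_m+C\sqrt m},\qquad \mathsf R(\mathbf q)\le e^{L_m}.$$

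### 3.2 The Score

To measure a pair $a$, draw $l$ with probability proportional to $|A_l|$, query $z=t_lx_a$, and report
$$W=\Big(\sum_{l'}|A_{l'}|\Big)\operatorname{sign}(A_l)\,Y.$$

**Theorem 3.3 (Nearly unbiased scores).** For each $\varepsilon\in(0,B)$, the list $\mathbf q$ can be chosen so that, for every crowd and every pair,
$$|\mathbb E W-x_a^\top\theta^\star|\le\varepsilon,\qquad |W|\le\sigma(\varepsilon).$$
Here $\sigma(\varepsilon)\le(8/q_\circ)\lceil\log_3(2B/\varepsilon)\rceil$. For fixed $B$, also $\sigma(\varepsilon)\le(\gamma_B+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$.

The bound is the same for all pairs, including those on which an ordinary duel is saturated.

## 4 A Cost-Aware Hybrid Algorithm

**Characteristic Time.** A design $n$ assigns nonnegative real counts to arms and pairs. If duel scores have noise level $\sigma$, its information matrix is
$$V(n;\theta,\sigma)=\sum_{i}n_iI_i(\theta)x_ix_i^\top+\sigma^{-2}\sum_{a\in\mathcal G}n_ax_ax_a^\top .$$

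**Definition 4.1.** Let
$$T(\theta,\sigma)=\min_{n\ge0}\Big\{c_{\mathrm c}\sum_in_i+c_{\mathrm d}\sum_{a\in\mathcal G}n_a:\ V(n;\theta,\sigma)\succeq\frac{2y_iy_i^\top}{\Delta_i^2}\ \text{ for all }i\ne i^\star\Big\}.$$
The *crowd characteristic time* is $T^\star=T(\theta^\star,\sigma^\star)$, where $\sigma^\star=\gamma_B\log(1/\Delta)$. The reward-only value is $T(\theta^\star,\infty)$.

Put $\bar c(\sigma)=\min\{c_{\mathrm c},\sigma^2c_{\mathrm d}\}$, and call the channel attaining this minimum the *cheaper channel*. Then
$$c\,\bar c(\sigma)/\Delta(\theta)^2\le T(\theta,\sigma)\le C\,\bar c(\sigma)/\Delta(\theta)^2.\tag{3}$$
The lower bound follows by taking traces in the constraints. The upper bound follows by sampling the cheaper channel uniformly.

**Stages.** Fix a small tolerance $\eta>0$. Stage $k$ uses
$$\varepsilon_k=2^{-k},\qquad \beta_k=\log(2k^2/\delta)+d/\eta^3,$$
and duel scores of bias at most $\varepsilon_k/k$. By Theorem 3.3, these scores are bounded by a nondecreasing sequence $\sigma_k\ge1$ with $\sigma_k\sim\gamma_B\log(1/\varepsilon_k)$. The first stage $k_0$ is a sufficiently large constant depending on $\eta$.

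**Stopping Rule.** Given a pilot estimate $\tilde\theta$, collect fresh rewards $R_s$ and scores $W_s$. Let $x_s$ be the arm or pair vector of observation $s$. For $\lambda\in\Theta$ and $h=\tilde\theta-\lambda$, define
$$\Lambda(\lambda)=\sum_{\text{rewards}}\log\frac{p(R_s\mid x_s^\top\tilde\theta)}{p(R_s\mid x_s^\top\lambda)}+\frac1{\sigma_k^2}\sum_{\text{duels}}\Big[x_s^\top h\,(W_s-x_s^\top\lambda)-\varepsilon_k|x_s^\top h|-\tfrac12(x_s^\top h)^2\Big].$$

> **Algorithm 1.** For $k=k_0,k_0+1,\dots$:
>
> 1. From fresh samples of the cheaper channel, compute $\tilde\theta\in\Theta$ with $\Pr(\|\tilde\theta-\theta^\star\|>\varepsilon_k)\le\eta$.
> 2. If $\Delta(\tilde\theta)<\varepsilon_k/\eta$, go to the next stage.
> 3. Let $n^\circ$ attain $T(\tilde\theta,\sigma_k)$. Let $n'$ be uniform on the cheaper channel, scaled so that $\lambda_{\min}(V(n';\tilde\theta,\sigma_k))=2$.
> 4. Collect fresh observations according to $\beta_k\big((1+\sqrt\eta)n^\circ+\eta^3\varepsilon_k^{-2}n'\big)$, rounded down.
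> 5. Return $i^\star(\tilde\theta)$ if $\Lambda(\lambda)\ge\beta_k$ for every $\lambda\in\Theta$ under which this arm is not the unique best arm.

**Theorem 4.2 (Upper bound).** For every $\xi>0$, a suitable choice of $\eta$ makes Algorithm 1 $\delta$-correct for all $\delta\in(0,1)$ and all prices. Moreover, for every crowd with $0<\Delta\le c_\xi$,
$$\mathbb E[\mathrm{Cost}]\le(1+\xi)\,T^\star\Big(\log\frac1\delta+2\log\log\frac1\Delta+C_\xi\Big).$$
If the algorithm is restricted to rewards, the same holds with $T(\theta^\star,\infty)$ in place of $T^\star$.

*Proof sketch.* The statistic $e^{\Lambda(\theta^\star)}$ has mean at most one, which gives correctness. An accurate pilot that passes step 2 gives a nearly optimal design, and its test then succeeds with high probability. See Appendix A.3.

## 5 Matching Lower Bounds

### 5.1 Concealing a Shift of the Mean

The next lemma is dual to Lemma 3.1. It produces a signed measure with a large mean and a small response to every lottery.

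**Lemma 5.1.** Let $q_\circ\le q_1<\dots<q_m<1$, let $1\le r<m$ be an integer, and write $\mathsf R=\mathsf R(\mathbf q)$. There is a finitely supported signed measure $\nu$ on $(0,B]$ such that $g_\nu(t)=\int\tanh(tu/2)\,d\nu(u)$ satisfies
$$|g_\nu(t)|\le(1-t^2)^{r-1/2}+\frac1m\qquad(|t|\le1),$$
and
$$\int u\,d\nu\ge4\sum_{j\le m-r}\frac1{q_j}-1,\qquad \|\nu\|\le\frac{2m\mathsf R}{\sqrt{1-q_m^2}}\log\frac{14m^2\mathsf R}{q_\circ}.$$

### 5.2 Instance-Wise Bounds

Write $\mathrm{kl}$ for binary relative entropy.

**Theorem 5.2 (Lottery duels).** Fix $\alpha,\xi>0$. Let the crowd have symmetric fraction $\alpha$ and $0<\Delta\le c_{\alpha,\xi}$. For all prices and all $\delta<1/2$, every $\delta$-correct strategy using rewards and arbitrary lottery duels satisfies
$$\mathbb E[\mathrm{Cost}]\ge(1-\xi)\,T^\star\,\mathrm{kl}(1-\delta,\delta).$$

*Proof sketch.* The dual of Definition 4.1 gives an ellipsoid containing every lottery query. We lift Lemma 5.1 to a perturbation of the crowd whose response is damped radially in this ellipsoid. No query then supplies appreciably more information per unit cost than the dual permits. See Appendix A.5.

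Since $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$, Theorems 4.2 and 5.2 identify the optimal coefficient of $\log(1/\delta)$ on these crowds as $(1+o(1))T^\star$ when $\Delta\to0$.

Both channels span $\mathbb R^d$, so either can replace the other in Definition 4.1 at a constant loss of information. The optimal design therefore uses only rewards when $c_{\mathrm c}/c_{\mathrm d}\le c\log^2(1/\Delta)$, and only duels when $c_{\mathrm c}/c_{\mathrm d}\ge C\log^2(1/\Delta)$.

**Theorem 5.3 (Ordinary duels).** Under the hypotheses of Theorem 5.2, every $\delta$-correct strategy using only rewards and ordinary duels satisfies
$$\mathbb E[\mathrm{Cost}]\ge(1-\xi)\,T(\theta^\star,\infty)\,\mathrm{kl}(1-\delta,\delta).$$

### 5.3 A Minimax Bound with Absolute Constants

The preceding results fix the arm set and $B$. The next one holds uniformly in both $K$ and $B$.

**Theorem 5.4 (Unstructured arms).** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $K\ge2$, $B\ge1$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$. Suppose that $x_i=e_i$, that every annotator's utilities have range at most $B$, and that only lottery duels are available. Consider strategies that, for every crowd, return an arm whose mean utility is within $\varepsilon$ of the best with probability at least $1-\delta$. Their minimax expected number of queries is
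$$\Theta\Big(\frac{KB^2}{\varepsilon^2}\,\log^2\frac B\varepsilon\,\log\frac1\delta\Big),$$
with absolute implied constants.

## 6 Concluding Remarks

When only the mean preference is shared, the value of a duel depends on the form of the query. For small gaps and crowds with a symmetric component, ordinary duels have no first-order value. Lottery duels act as linear measurements with noise level $\gamma_B\log(1/\Delta)$, and two-arm lotteries attain this value.

The results have limits. They assume the Bradley–Terry link, expected-utility evaluation of lotteries, a known range $B$, and one answer per annotator. The gap thresholds in Theorems 4.2, 5.2 and 5.3 depend on the arms, $B$ and the reward model, and may be very small. We do not claim that $T^\star$ is optimal for crowds without a symmetric component. Such crowds, other links, and repeated access to an annotator are natural next cases.

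## References

- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- P. Borwein and T. Erdélyi. Sharp extensions of Bernstein's inequality to rational spaces. *Mathematika*, 1996.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- J. Fox, K. Kim, S. Ryan and P. Bajari. The random coefficients logit model is identified. *J. Econometrics*, 2012.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- M. Goldberger and N. Rudi. Optimal top-$k$ identification from pairwise comparisons. arXiv:2607.08979, 2026.
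- P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025.
- Y. Jedra and A. Proutiere. Optimal best-arm identification in linear bandits. *NeurIPS*, 2020.
- K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission*, 1990.
- A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
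- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- X. Wang et al. Fusing reward and dueling feedback in stochastic bandits. arXiv:2504.15812, 2025.
- Q. Zeng, X. Wang, J. Shen, X. Liu, F. Kong and J. Zuo. Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745, 2026.
- Y. Zou, Q. Zeng and J. Zuo. Conversational generalized linear bandits with hybrid feedback. arXiv:2610.35262, 2026.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Define $r_p(t)=t/(1+t^2/p^2)$. The partial fraction expansion of $\tanh$ gives, for $u\ne0$,
$$\tanh(tu/2)=\sum_{\ell\text{ odd}}\frac{4tu}{t^2u^2+\pi^2\ell^2}=\sum_{\ell\text{ odd}}\frac{4u}{\pi^2\ell^2}\,r_{\pi\ell/|u|}(t).\tag{4}$$
The sums run over positive odd integers, and $\sum_{\ell\text{ odd}}8/(\pi^2\ell^2)=1$. Direct substitution shows that
$$r_p(t)=\sqrt{1+s^2}\;r_q(s)\qquad\text{when}\qquad t=\frac s{\sqrt{1+s^2}},\quad q=\frac p{\sqrt{1+p^2}}.\tag{5}$$
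The range $p\ge\pi/B$ corresponds to $q\in[q_\circ,1)$.

Put
$$\Phi(s)=2\sum_{j=1}^m\arctan(s/q_j),\qquad\text{so that}\qquad e^{\mathrm i\Phi(s)}=\prod_j\frac{q_j+\mathrm is}{q_j-\mathrm is}.\tag{6}$$
We regard the trigonometric functions of $\Phi$ as rational functions of a complex variable $s$.

On $[0,\infty)$, $\Phi$ increases from $0$ to $m\pi$. Define $s_l$ by $\Phi(s_l)=(l-\frac12)\pi$ for $1\le l\le m$. The numerator of $\cos\Phi$ has degree $2m$, so its zeros are exactly the simple zeros $\pm s_l$. At infinity, $\sec\Phi$ is bounded and $\tan\Phi$ vanishes. Their partial fraction expansions are therefore
$$\sec\Phi(s)-1=\sum_l\frac{2(-1)^l}{s_l\Phi'(s_l)}\,\frac{s^2}{s^2-s_l^2},\qquad \tan\Phi(s)=\sum_l\frac{2s}{\Phi'(s_l)(s_l^2-s^2)}.$$

Let $w_l=2(-1)^{l-1}/(s_l^2\Phi'(s_l))$. Evaluate the first identity at $s=\mathrm iq$, and differentiate the second at $0$. This gives
$$\sum_lw_lr_q(s_l)=1-\sec\Phi(\mathrm iq),\qquad \sum_l|w_l|=\Phi'(0)=\mathsf S(\mathbf q)/2 .$$
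By (6), $\sec\Phi(\mathrm iq)=2\Pi/(1+\Pi^2)$ with $\Pi=\prod_j(q_j-q)/(q_j+q)$. Its absolute value is thus at most $2\mathsf Z(\mathbf q)$ for $q\in[q_\circ,1]$.

Set $t_l=s_l/\sqrt{1+s_l^2}$ and $A_l=2w_l/\sqrt{1+s_l^2}$. Then $\sum_l|A_l|\le\mathsf S(\mathbf q)$. By (5), $|\sum_lA_lr_p(t_l)-2|\le4\mathsf Z(\mathbf q)$ for every $p\ge\pi/B$. Summing this inequality with the coefficients in (4) proves the lemma. ∎

### A.2 Proofs of Lemma 3.2 and Theorem 3.3

**The equilibrium distribution.** On $(q_\circ,1)$, let
$$\mathsf w(x)=\big((x^2-q_\circ^2)(1-x^2)\big)^{-1/2},\qquad H(q,x)=\log\Big|\frac{x+q}{x-q}\Big|.$$
For $q$ in the upper half-plane or in $(-q_\circ,q_\circ)$, set $U(q)=\int\log\frac{x+q}{x-q}\,\mathsf w(x)\,dx$, so that $U(0)=0$. The substitution $v=x^2$ and the Stieltjes transform of the arcsine law give
$$U'(q)=\int_{q_\circ^2}^1\frac{dv}{(v-q^2)\sqrt{(v-q_\circ^2)(1-v)}}=\frac{\pi}{\sqrt{(q_\circ^2-q^2)(1-q^2)}}.$$
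Since $\mathsf w\in L^{3/2}$, the real part of $U$ extends continuously to the real axis. The boundary values of $U'$ on $(q_\circ,1)$ are purely imaginary. Integrating $U'$ from $0$ to $q_\circ$, and evaluating $U'(0)$, we obtain
$$\int H(q,x)\mathsf w(x)\,dx=\pi J_B\quad(q_\circ\le q\le1),\qquad \int\frac{\mathsf w(x)}x\,dx=\frac\pi{2q_\circ}.\tag{7}$$**Proof of Lemma 3.2.** Normalize $\mathsf w$ to a probability measure $\bar{\mathsf w}$, and put $c_B=\pi J_B/\int\mathsf w$. Let $q_j$ be the $(j-\frac12)/m$ quantile of $\bar{\mathsf w}$. Since $\bar{\mathsf w}([1-x,1])\le C\sqrt x$, we have $q_m\le1-c/m^2$. A Riemann sum for the bounded monotone function $1/x$, together with (7), gives $\mathsf S(\mathbf q)=\gamma_BL_m+O(1)$.

The nodes divide $[q_\circ,1]$ into interior intervals of mass $1/m$ and two end intervals of mass $1/(2m)$. The function $H(q,\cdot)$ is nonnegative, increases up to $q$, and decreases after $q$.

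For $i\ne j$, compare $H(q_j,q_i)$ with the integral over the interval adjoining $q_i$ on the side towards $q_j$. These intervals are disjoint, so
$$\sum_{i\ne j}H(q_j,q_i)\le m\int H(q_j,x)\,d\bar{\mathsf w}(x)=L_m .$$
This bounds $\mathsf R$.

If $q\in[q_\circ,1]$ is not a node, compare $H(q,q_i)$ with the adjoining interval on the side away from $q$. Only the interval $E$ containing $q$ is left out, so
$$\sum_iH(q,q_i)\ge L_m-m\int_EH(q,x)\,d\bar{\mathsf w}(x).$$
Hölder's inequality gives $\sup_q\int H(q,x)^2\,d\bar{\mathsf w}(x)\le C$. By Cauchy–Schwarz, the subtracted term is at most $C\sqrt m$. This bounds $\mathsf Z$. ∎

**Proof of Theorem 3.3.** Apply Lemma 3.1 with $u=x_a^\top\vartheta$ and average over $P$. The bias is at most $2B\mathsf Z(\mathbf q)$, and $|W|\le\mathsf S(\mathbf q)$. Lemma 3.2 now gives the asymptotic bound.

For the explicit bound, list each number $2^jq_\circ\le1$, $j\ge0$, exactly $r=\lceil\log_3(2B/\varepsilon)\rceil$ times. Every $q\in[q_\circ,1]$ is within a factor two of one of them. Hence $\mathsf Z\le3^{-r}$ and $\mathsf S\le8r/q_\circ$. Use whichever of the two lists has the smaller $\mathsf S$. ∎

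### A.3 Proof of Theorem 4.2

Take $\eta$ below a sufficiently small constant $c$, and then take $k_0$ sufficiently large. Put $u_k=\bar c(\sigma_k)\varepsilon_k^{-2}$. For $k\ge k_0$, we have $4u_k\le u_{k+1}\le16u_k$ and $\beta_k\le\beta_{k+1}\le2\beta_k$.

**Costs within a stage.** For the pilot, sample each action of the cheaper channel equally often. For rewards, take $\lceil C/(\eta\varepsilon_k^2)\rceil$ samples per arm, clip each sample mean to its feasible interval, and invert $b'$. For duels, average $\lceil C\sigma_k^2/(\eta\varepsilon_k^2)\rceil$ scores per pair. Then apply least squares and project onto $\Theta$.

Chebyshev's inequality gives the guarantee in step 1, because the duel bias $\varepsilon_k/k$ is negligible for $k\ge k_0$. The pilot costs at most $Cu_k/\eta$. By (3) and step 2, step 4 always costs at most
$$C\eta^2u_k\beta_k.\tag{8}$$

**Error probability.** Condition on the pilot. In $e^{\Lambda(\theta^\star)}$, each reward factor has mean one. Each duel factor has mean at most one, by Hoeffding's lemma and the bias bound. Therefore
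$$\Pr(\Lambda(\theta^\star)\ge\beta_k)\le\delta/(2k^2).$$
A wrong answer at stage $k$ implies this event. Summing over $k$ bounds the error probability by $\delta$.

**Success of the test.** Call the pilot *accurate* if $\|\tilde\theta-\theta^\star\|\le\varepsilon_k$. Condition on an accurate pilot that passes step 2, and drop the stage index. Let $V$ be the information matrix of the rounded design at $(\tilde\theta,\sigma)$. Rounding removes at most $C\,\mathrm{Id}$, so for $k\ge k_0$,
$$V\succeq(1+\sqrt\eta)\beta\,V(n^\circ;\tilde\theta,\sigma)+\eta^3\beta\varepsilon^{-2}\,\mathrm{Id}.\tag{9}$$

Let $\iota_s=I_i(\tilde\theta)$ for a reward from arm $i$, and $\iota_s=\sigma^{-2}$ for a duel. Thus $V=\sum_s\iota_sx_sx_s^\top$. By (8), $\sum_s\iota_s\le C\eta^2\beta/\varepsilon^2$. Define the convex function
$$D(h)=\sum_{\text{rewards}}\mathrm{KL}\big(p(\cdot\mid x_s^\top\tilde\theta)\,\|\,p(\cdot\mid x_s^\top(\tilde\theta-h))\big)+\frac1{2\sigma^2}\sum_{\text{duels}}(x_s^\top h)^2$$
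and the centered vector
$$M=\sum_{\text{rewards}}\frac{R_s-\mathbb ER_s}{\zeta}\,x_s+\sum_{\text{duels}}\frac{W_s-\mathbb EW_s}{\sigma^2}\,x_s .$$
Expanding $\Lambda$ and using the accuracy of the pilot gives
$$\Lambda(\tilde\theta-h)\ge D(h)+h^\top M-C\varepsilon\sum_s\iota_s|x_s^\top h|.$$
The covariance of $M$ is at most $CV$. With probability at least $1-\eta$, Markov's inequality gives $\|M\|_{V^{-1}}^2\le Cd/\eta\le C\eta^2\beta$. On this event, Cauchy–Schwarz yields, simultaneously for all admissible $h$,
$$\Lambda(\tilde\theta-h)\ge D(h)-C\eta\sqrt\beta\,\|h\|_V.\tag{10}$$

By (9), every $\lambda$ tested in step 5 has $\|h\|_V\ge\varrho:=\sqrt{2(1+\sqrt\eta)\beta}$. If $\|h\|_V=\varrho$, then $\|h\|\le2\varepsilon\eta^{-3/2}$. For $k\ge k_0$, Taylor's theorem then gives $D(h)\ge(1-\eta)\varrho^2/2$. Since $D$ is convex and $D(0)=0$, it follows that $D(h)\ge(1-\eta)\varrho\|h\|_V/2$ whenever $\|h\|_V\ge\varrho$. Substituting into (10),
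$$\Lambda(\lambda)\ge\big((1-\eta)(1+\sqrt\eta)-C\eta\big)\beta\ge\beta .$$
The stage therefore stops with conditional probability at least $1-\eta$.

**Expected cost.** Let $k_*$ be the first integer with $\varepsilon_{k_*}\le\eta\Delta/2$. For $k\ge\max\{k_0,k_*\}$, every accurate pilot passes step 2. Each such stage stops with probability at least $1-2\eta$, which proves almost-sure termination.

Now let $\Delta$ be small enough that $k_*\ge k_0$ and $\sigma_{k_*}\le(1+\eta)\sigma^\star$. By (3), $u_{k_*}\le CT^\star/\eta^2$. The expected cost has four parts.

1. *Tests after accurate pilots at stages $k\le k_*$.* Such a pilot has the correct best arm. Its gaps and curvatures are within factors $1\pm C\eta$ of the true values, so $T(\tilde\theta,\sigma_k)\le(1+C\eta)T^\star$. Each test costs at most $(1+C\sqrt\eta)T^\star\beta_{k_*}$. The expected number of these tests is at most $1/(1-\eta)$.
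2. *Tests after inaccurate pilots at stages $k\le k_*$.* By (8), their total expected cost is at most $\eta\sum_{k\le k_*}C\eta^2u_k\beta_k\le C\eta T^\star\beta_{k_*}$.
3. *Tests at later stages.* Stage $k_*+j$ is reached with probability at most $(2\eta)^j$. These tests contribute at most $CT^\star\beta_{k_*}\sum_{j\ge1}(64\eta)^j\le C\eta T^\star\beta_{k_*}$.
4. *Pilots.* The same geometric sums bound their expected cost by $CT^\star/\eta^3$.

Finally, $\beta_{k_*}\le\log(1/\delta)+2\log\log(1/\Delta)+C_\eta$. Choosing $\eta$ small in terms of $\xi$ proves the bound. Deleting all duel terms proves the reward-only statement. ∎

### A.4 Proof of Lemma 5.1

**A rational response.** Define $\Phi$ as in (6), using only $q_1,\dots,q_{m-r}$, and put
$$F(s)=\sin\Phi(s)\prod_{j>m-r}\frac{q_j^2}{s^2+q_j^2}.$$
This odd rational function is real on the real axis, vanishes at infinity, and has only simple poles, at $\pm\mathrm iq_j$. Hence $F=\sum_j\mathsf c_jr_{q_j}$, with real coefficients $\mathsf c_j=2q_j^{-2}\operatorname{Res}_{\mathrm iq_j}F$.

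We bound the residues. For $j\le m-r$, equation (6) shows that the residue of $\sin\Phi$ at $\mathrm iq_j$ has absolute value
$$q_j\prod_{i\le m-r,\ i\ne j}\Big|\frac{q_i+q_j}{q_i-q_j}\Big|.$$
For $j>m-r$, the singular factor has residue of absolute value $q_j/2$, and $|\sin\Phi(\mathrm iq_j)|\le\prod_{i\le m-r}|(q_i+q_j)/(q_i-q_j)|$. Each remaining factor satisfies $q_i^2/|q_i^2-q_j^2|\le|(q_i+q_j)/(q_i-q_j)|$. In both cases,
$$|\mathsf c_j|\le2\mathsf R/q_j.\tag{11}$$

Let $p_j=q_j/\sqrt{1-q_j^2}\ge\pi/B$ and $g_0=\sum_j\mathsf c_jr_{p_j}$. By (5), $g_0(t)=\sqrt{1+s^2}\,F(s)$. Since all $q_j<1$,
$$|g_0(t)|\le(1-t^2)^{r-1/2}\quad(|t|\le1),\qquad g_0'(0)=2\sum_{j\le m-r}1/q_j.\tag{12}$$

**Conversion to Bradley–Terry responses.** Let $\mathfrak m$ be the Möbius function. Möbius inversion of (4) over the odd integers gives
$$r_p(t)=\frac{\pi p}4\sum_{\ell\text{ odd}}\frac{\mathfrak m(\ell)}\ell\tanh\frac{\pi t}{2p\ell}.\tag{13}$$
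Indeed, substituting (4) into the right side gives the absolutely convergent sum $\sum_{\ell,\ell'\text{ odd}}\mathfrak m(\ell)(\ell\ell')^{-2}r_{p\ell\ell'}(t)$. After grouping by $\ell\ell'$, only $\ell\ell'=1$ contributes.

Truncating (13) at $\ell\le N$ causes an error of at most $\pi^2|t|/(8N)$. Take $N=\lceil4m^2\mathsf R/q_\circ\rceil$ and
$$\nu=\sum_j\mathsf c_j\frac{\pi p_j}4\sum_{\ell\le N,\ \ell\text{ odd}}\frac{\mathfrak m(\ell)}\ell\,\delta_{\pi/(p_j\ell)},$$
where $\delta_x$ denotes a unit mass at $x$. This measure is supported in $(0,B]$.

By (11), $|g_\nu(t)-g_0(t)|\le|t|/m$. Together with (12) and $\int u\,d\nu=2g_\nu'(0)$, this proves the first two claims. For the third, (11) gives
$$\|\nu\|\le\frac\pi2\mathsf R\sum_j(1-q_j^2)^{-1/2}(1+\log N),$$
and $eN\le14m^2\mathsf R/q_\circ$. ∎

### A.5 Proof of Theorem 5.2

We use the sequential change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Consider two instances with mutually absolutely continuous observation laws, a strategy that stops almost surely under both, and an event $E$ determined at its stopping time $\tau$. Then
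$$\mathbb E\sum_{s\le\tau}\mathrm{KL}_s\ge\mathrm{kl}\big(\Pr(E),{\Pr}'(E)\big),\tag{14}$$
where $\mathrm{KL}_s$ is the divergence between the observation laws of query $s$. The inequality follows from the chain rule and data processing, and does not require a finite query set.

Fix a small $\eta>0$. Throughout, $\Delta$ is sufficiently small in terms of $\alpha$ and $\eta$.

**Step 1: From signed measures to crowds.** Let $P\ge\alpha P_0$ with $P_0$ symmetric. Given a signed measure $\chi=\chi_+-\chi_-$ on $\Theta$ with $\|\chi\|\le\alpha$, let $\check\chi_-$ be the reflection of $\chi_-$ through the origin. Then
$$P^\chi=P-\alpha P_0+\chi_++\check\chi_-+(\alpha-\|\chi\|)\delta_0$$
is a crowd. For every continuous odd function $f$,
$$\int f\,dP^\chi=\int f\,dP+\int f\,d\chi.\tag{15}$$
This applies both to the mean and to every duel response.

**Step 2: A dual ellipsoid.** The semidefinite program in Definition 4.1 is strictly feasible. By strong duality, there are matrices $G_i\succeq0$ with $\sum_i2y_i^\top G_iy_i/\Delta_i^2=T^\star$ whose sum $G$ satisfies
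$$I_i(\theta^\star)x_i^\top Gx_i\le c_{\mathrm c}\ \text{ for all arms},\qquad x_a^\top Gx_a\le(\sigma^\star)^2c_{\mathrm d}\ \text{ for all pairs}.\tag{16}$$
Both channels span, so (16) implies $G\preceq C\bar c\,\mathrm{Id}$, where $\bar c=\bar c(\sigma^\star)$. For a small constant $c$, the matrix $c\bar c\,\mathrm{Id}$ also satisfies (16).

Replace $G$ by $(1-\eta)G+\eta c\bar c\,\mathrm{Id}$. Then (16) still holds, and
$$V\succeq2y_iy_i^\top/\Delta_i^2\ \text{ for all }i\ne i^\star\quad\Longrightarrow\quad\operatorname{tr}(GV)\ge(1-\eta)T^\star.\tag{17}$$
Let $Q=G/\max_{a\in\mathcal G}x_a^\top Gx_a$. Its eigenvalues lie in $[c\eta,C]$. Every lottery query lies in the convex hull of the vectors $\pm x_a$, so it has $\|z\|_Q\le1$.

**Step 3: A radial identity.** Let $\omega\in\mathbb R^d$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2d+1}$. Rotation invariance and the moments of one coordinate give, for odd $j$,
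$$\mathbb E[\omega(z^\top\omega)^j]=\frac{z\|z\|^{j-1}}{\mathsf P(j)},\qquad \mathsf P(j)=\prod_{l=1}^d\frac{j+2l}{2l-1}.$$
Choose a smooth probability density $\psi$ with compact support in $(1-\eta,1)$. Define $\mathsf D\psi(\rho)=-(\rho\psi(\rho))'$ and $\psi^\sharp=\mathsf P(\mathsf D)\psi$. Integration by parts gives $\int\rho^j\psi^\sharp=\mathsf P(j)\int\rho^j\psi$. Consequently, for $0<\|z\|\le1$,
$$\int\mathbb E[\omega\,g(\rho z^\top\omega)]\,\psi^\sharp(\rho)\,d\rho=\frac z{\|z\|}\int g(\rho\|z\|)\,\psi(\rho)\,d\rho.\tag{18}$$
This holds first for odd polynomials $g$, and then for all continuous odd $g$ on $[-1,1]$ by uniform approximation.

**Step 4: Hidden shifts in every direction.** There is a constant $A_\eta$ with $|z^\top\vartheta|/2\le A_\eta\|z\|_Q$ for all $\vartheta\in\Theta$. For every lottery query,
$$(1-g_P(z)^2)^{-1/2}\le\min\big\{\cosh(B/2),\ e^{A_\eta^2\|z\|_Q^2/2}\big\}.\tag{19}$$

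Fix an integer $r\ge2A_\eta^2+1$. Let $m$ be the largest integer with $L_m\le(1-\eta)\log(1/\Delta)$. Apply Lemma 5.1 to the nodes of Lemma 3.2. For small $\Delta$,
$$\|\nu\|\le Cm^3e^{L_m}\le\Delta^{-1+\eta/2},\qquad N_0:=\int u\,d\nu\cdot\int\rho\psi(\rho)\,d\rho\ge(1-3\eta)\sigma^\star .$$
For $h\in\mathbb R^d$, define a signed measure $\chi_h$ by
$$\int f\,d\chi_h=\frac1{N_0}\iint\mathbb E\big[(\omega^\top Q^{-1/2}h)\,f(u\rho Q^{1/2}\omega)\big]\,\psi^\sharp(\rho)\,d\rho\,d\nu(u).$$
It is supported in $\Theta$, because $\|x_a\|_Q\le1$ for all pairs. If $\|h\|<2\Delta/\sqrt\eta$, then $\|\chi_h\|\le C_\eta\Delta^{\eta/2}\le\alpha$.

Apply (18) to $Q^{1/2}z$, first with $g(t)=t$ and then with $g=g_\nu$. By (15), the crowd $P^{\chi_h}$ has mean $\theta^\star+h$ and response $g_P(z)+v(z)^\top h$, where $v(0)=0$ and
$$v(z)=\frac{z}{N_0\|z\|_Q}\int g_\nu(\rho\|z\|_Q)\,\psi(\rho)\,d\rho .$$
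Since $\rho\ge1/2$ on the support of $\psi$, Lemma 5.1 gives
$$\|v(z)\|_Q\le N_0^{-1}\big(e^{-(r-1/2)\|z\|_Q^2/4}+1/m\big).$$
Put $\tilde v(z)=v(z)/\sqrt{1-g_P(z)^2}$. By (19) and the choice of $r$, we have $\|\tilde v(z)\|_Q\le(1+C\eta)/\sigma^\star$. Hence (16) implies
$$\tilde v(z)^\top G\,\tilde v(z)\le(1+C\eta)c_{\mathrm d}.\tag{20}$$

**Step 5: Change of measure.** We may assume that the expected cost is finite. For query $s$, let $v_s=\sqrt{I_i(\theta^\star)}\,x_i$ if it is a reward from arm $i$, and $v_s=\tilde v(z)$ if it is a duel at $z$. Put
$$V=\frac{\mathbb E\sum_{s\le\tau}v_sv_s^\top}{\mathrm{kl}(1-\delta,\delta)}.$$
For $\|h\|<2\Delta/\sqrt\eta$, Taylor's theorem bounds the divergence of query $s$ between $P$ and $P^{\chi_h}$ by $(1+\eta)(v_s^\top h)^2/2$. The bound is uniform over duels because $|g_P|\le\tanh(B/2)<1$.

If $\theta^\star+h$ has a unique best arm other than $i^\star$, then (14) gives $(1+\eta)h^\top Vh\ge2$. The arms are distinct, so parameters with a unique best arm are dense. By continuity, the inequality holds for all $h$ in this ball with $y_i^\top h\le-\Delta_i$ for some $i$.

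It follows that $V'=(1+\eta)V+\eta\Delta^{-2}\mathrm{Id}$ satisfies $h^\top V'h\ge2$ whenever $y_i^\top h\le-\Delta_i$, both inside and outside the ball. By homogeneity, $V'\succeq2y_iy_i^\top/\Delta_i^2$ for every $i\ne i^\star$. Combining (3), (16), (17) and (20),
$$(1-\eta)T^\star\le\operatorname{tr}(GV')\le(1+C\eta)\frac{\mathbb E[\mathrm{Cost}]}{\mathrm{kl}(1-\delta,\delta)}+C\eta T^\star .$$
Choose $\eta$ small in terms of $\xi$. ∎

### A.6 Proof of Theorem 5.3

No nonzero linear function agrees on $\Theta$ with a linear combination of the functions $\tanh(x_a^\top\vartheta/2)$, $a\in\mathcal G$. Such an identity would extend to $\mathbb R^d$ by analyticity, and only one side would be bounded.

By finite-dimensional linear algebra, each coordinate vector is therefore the mean of a finitely supported signed measure on $\Theta$ that annihilates all these functions. Linear combinations give measures $\chi_h$ with mean $h$, mass at most $C\|h\|$, and zero response to every ordinary duel.

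Now repeat Steps 1 and 5 of Appendix A.5, with $v_s=0$ for all duels and with $G$ the dual matrix of the reward-only program. ∎

### A.7 Proof of Theorem 5.4

All constants in this proof are absolute. Theorem 3.3 and Lemma 5.1 do not use Assumption 2.1.

**Upper bound.** For each arm $i\ne1$, use scores against arm $1$ with bias at most $\varepsilon/4$. Give arm $1$ the constant score zero. By Theorem 3.3, all scores lie in $[-\sigma,\sigma]$ with $\sigma\le CB\log(B/\varepsilon)$.

Median elimination (Even-Dar et al., 2006) finds an $\varepsilon/2$-best mean among $K$ such distributions, with probability at least $1-\delta$, using $O(K\sigma^2\varepsilon^{-2}\log(1/\delta))$ samples. The selected arm is $\varepsilon$-best for $\theta^\star$.

**Lower bound.** Take
$$m=\Big\lfloor\frac{\log(B/\varepsilon)}{2\log300}\Big\rfloor,\qquad q_j=q_\circ\Big(1+\frac j{25m}\Big).$$
For small $\varepsilon_0$ we have $m\ge2$. Since $B\ge1$, also $q_m<0.992$. Moreover,
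$$\mathsf R(\mathbf q)\le\max_j\frac{(52m)^{m-1}}{(j-1)!\,(m-j)!}\le(104e)^m\le\sqrt{B/\varepsilon}.$$
Lemma 5.1 with $r=1$ gives a measure $\nu$ with
$$|g_\nu|\le\tfrac32\ \text{ on }[-1,1],\qquad \int u\,d\nu\ge\frac{mB}\pi,\qquad \|\nu\|\le Cm\sqrt{B/\varepsilon}\,\log(B/\varepsilon).$$
Let $\kappa=4\varepsilon/\int u\,d\nu\le4\pi\varepsilon/(mB)$. For small $\varepsilon_0$, we have $\kappa\|\nu\|\le1$ and $\kappa\le1/3$.

Let $\omega$ be uniform on $\{-1,1\}^K$, and define signed measures $\chi_i$ by
$$\int f\,d\chi_i=\kappa\int\mathbb E[\omega_if(u\omega/2)]\,d\nu(u).$$
Apply (15) to the crowd $P=\delta_0$ with $\alpha=1$. This gives crowds $P_i$ of utility range at most $B$, with means $2\varepsilon e_i$ and responses
$$v_i(z)=\kappa\,\mathbb E[\omega_i\,g_\nu(z^\top\omega/2)].$$
Every lottery query has $\|z\|_1\le2$, so Bessel's inequality gives $\sum_iv_i(z)^2\le9\kappa^2/4$. The divergence of this query between $P$ and $P_i$ is $-\frac12\log(1-v_i(z)^2)\le v_i(z)^2$.

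Under $P_i$, only arm $i$ is $\varepsilon$-best. Under $P$, at least $K-1$ arms are each returned with probability at most $1/2$. Summing (14) over these arms gives
$$\frac{9\kappa^2}4\,\mathbb E_P[\tau]\ge\frac{K-1}2\log\frac1{4\delta}.$$
The bound on $\kappa$, together with $\delta\le1/8$, completes the proof. ∎
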